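\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\goods}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\best}{\operatorname{top}}
\newcommand{\NC}{\textit{NC}}
\newcommand{\RNC}{\textit{RNC}}
\newcommand{\CC}{\textit{CC}}

\title{Which Guarantees of Round-Robin Can Be Had in Parallel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given strict rankings of $m$ indivisible goods, Round-Robin allocates every good, is envy-free up to one good for all additive valuations consistent with the rankings, and leaves no mutually beneficial swap. Simulating it for a prescribed order of the agents is known to be \CC-hard. We show that finding \emph{any} allocation with these three properties is \CC-hard. For every fixed $\gamma>0$, this remains true if we tolerate envy up to $m^{1-\gamma}$ goods and leave $m^{1-\gamma}$ goods unallocated. The exponent is best possible: we give a randomized algorithm that, in parallel time $O(\varepsilon^{-1}\log^6 m)$, discards at most $\varepsilon m$ goods of its choice and computes the exact Round-Robin allocation of the others. If beneficial swaps are tolerated, all goods can be allocated in \RNC{} with envy up to $O(\log m/\log\log m)$ goods, simultaneously for all consistent additive valuations.
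\end{abstract}

\section{Introduction}

Round-Robin is the standard way to divide indivisible goods when agents report only rankings. The agents take turns, and each takes her favorite remaining good. The outcome is complete. It is fair, in that it is envy-free up to one good (EF1) whichever additive valuations lie behind the rankings. It is also efficient, at least in the sense that no two agents want to trade one good for another.

Garg and Psomas~\cite{GP} proved that computing this outcome for a given order of the agents is \CC-hard, and so is unlikely to be possible in polylogarithmic time on polynomially many processors. Their theorem concerns one particular allocation. It does not exclude a fast algorithm that chooses its own order, or one that reaches an equally good allocation by other means. Indeed, EF1 allocations of their hard instances can be found in \NC~\cite{GHHK}. In this paper we ask whether the obstacle to parallelism is the procedure or its guarantees, and how much of the guarantees must be given up to remove it.

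\subsection{Our contribution}

Throughout, $n$ agents have strict rankings of all $m$ goods, and $n$ is arbitrary. An allocation is \emph{SD-EF$k$} if it is envy-free up to $k$ goods for all additive valuations consistent with the rankings. It is \emph{swap-stable} if no exchange of one good for another benefits both owners. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{ccccl}
\toprule
Unallocated goods & SD-EF$k$ with $k={}$ & Swap-stable & Complexity & \\
\midrule
$\le m^{1-\gamma}$ & $m^{1-\gamma}$ & yes & \CC-hard & Theorem~\ref{thm:hard}\\
$0$ & $\lceil m/\log^c m\rceil$ & yes & \NC & end of Section~\ref{sec:hard}\\
$\le m/\log^c m$ & $1$ & yes & \RNC & Theorem~\ref{thm:discard}\\
$0$ & $O(\log m/\log\log m)$ & not required & \RNC & Theorem~\ref{thm:complete}\\
$0$ & $O(\log^2 m)$ & not required & \NC & Theorem~\ref{thm:complete}\\
\bottomrule
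\end{tabular}
\caption{The results, for arbitrary constants $\gamma\in(0,1)$ and $c>0$.}
\label{tab}
\end{table}

In Section~\ref{sec:hard} we show that the guarantees themselves are \CC-hard, even with the large tolerances in the first row of the table. In particular, Round-Robin stays hard when the algorithm may choose the order, even a new order in every round. With such tolerances a reduction cannot rely on who receives any single good. Ours stores a bit in the number of goods that a large group of agents has received, and adds a few agents whose rankings force every valid allocation to update these numbers correctly.

Sections~\ref{sec:estimate} and~\ref{sec:discard} show that a little more waste removes the hardness. For any order of the agents and any $\varepsilon\in(0,1)$, our randomized algorithm selects at most $\varepsilon m$ goods to discard and returns the exact Round-Robin allocation of the rest. It takes $O(\varepsilon^{-1}\log^6m)$ time on $O(m^2)$ processors, and it works for every picking sequence. Exactness is the main difficulty, since a simulation that is right on most turns can be very unfair to the agents who own the other turns. We let a few random turns reserve a spare good. These spares stop the chain reactions that corrections would otherwise cause, which lets us halve the expected number of errors in each stage.

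In Section~\ref{sec:complete} we apply this algorithm repeatedly to the discarded goods. This gives up swap-stability, but yields a complete SD-EF$k$ allocation in randomized time $O(k\,(m/n)^{1/(2k-2)}\log^6m)$ for $m>n$ and $2\le k\le m$. It also gives the last two rows of the table. We do not determine whether a complete SD-EF1 allocation, with no efficiency requirement, can be found in \RNC.

\subsection{Related work}

The two works nearest to this one are~\cite{GP} and~\cite{GHHK}. Besides the hardness result above, Garg and Psomas~\cite{GP} give parallel EF1 algorithms for up to three agents and for restricted additive valuations with a constant number of values. Gowda, Hershkowitz, Huang and Kehne~\cite{GHHK} prove that fixed-order Round-Robin is \CC-complete, and that it is in \NC{} for constant $n$. For general $n$ and given additive valuations, their randomized algorithms achieve EF1 in depth $\tilde O(m/n)$, envy up to $\tilde O(\sqrt{m/n})$ goods in \RNC, and envy up to $m^{\varepsilon}/n$ goods in depth $\tilde O(m^{1-\varepsilon})$. Theorem~\ref{thm:complete} improves the last two bounds and needs only the rankings. The recent EF1 algorithms of~\cite{LLTZ,DI} make $\operatorname{poly}(n,\log m)$ queries about bundles, and their guarantee is for the valuations that answer the queries.

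The class \CC{} is studied in~\cite{MS,CFL}. A picking sequence is a special stable matching instance, and almost stable matchings can be found in few distributed rounds~\cite{FKPS,OR,CC26}. Those algorithms leave some blocking pairs, whereas we need none between any turn and any good that is kept. The view of stable matching as a monotone complementarity problem underlies the parallel algorithm of Feder, Megiddo and Plotkin~\cite{FMP}. Section~\ref{sec:estimate} combines this view with Nemirovski's mirror-prox method~\cite{Nem}.

SD-EF1 is used by Aziz et al.~\cite{AFSV}, and discarding goods to obtain fairness by Caragiannis et al.~\cite{CGH}. For fractional allocations, the probabilistic serial rule is ordinally efficient and envy-free~\cite{BM}. Liu and Pycia~\cite{LP} show that these two properties characterize its outcome when every possible ranking is present. Lemma~\ref{lem:watch} is a quantitative form of their idea that needs only polynomially many rankings. The gadget in Lemma~\ref{lem:avg} is the counterflow heat exchanger of thermodynamics; see, e.g.,~\cite{MP}.

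\section{Preliminaries}

Let $\goods$ be a set of $m\ge2$ goods, and let each agent $i\in[n]=\{1,\dots,n\}$ have a strict ranking $\succ_i$ of $\goods$. A \emph{prefix} of $\succ_i$ is a set consisting of the $\ell$ best goods of $i$, for some $\ell\ge0$. An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of disjoint subsets of $\goods$, and it is \emph{complete} if they cover $\goods$. We write $\sd$ for symmetric difference and $z^+$ for $\max(z,0)$.

\begin{definition}
An allocation $X$ is \emph{SD-EF$k$} if $|X_j\cap S|\le |X_i\cap S|+k$ for all agents $i,j$ and every prefix $S$ of $\succ_i$. It is \emph{swap-stable} if there are no $g\in X_i$ and $h\in X_j$ with $h\succ_i g$ and $g\succ_j h$.
\end{definition}

For integer $k$, SD-EF$k$ says that once $i$'s $k$ favorite goods in $X_j$ are removed, no prefix of $\succ_i$ contains more of $X_j$ than of $X_i$. The nonnegative additive valuations that are nonincreasing along $\succ_i$ are the nonnegative combinations of indicators of prefixes. So SD-EF$k$ is the same as envy-freeness up to $k$ goods under all these valuations. Swap-stability is a weak requirement. It holds whenever $X$ is Pareto optimal for some additive valuations that strictly decrease along the rankings. Neither notion makes any demand on the unallocated goods.

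\paragraph{Picking sequences.} A \emph{picking sequence} names an agent for each turn $1,\dots,m$. On her turn an agent takes her best remaining good, and she never passes. \emph{Round-Robin with order $\sigma$} repeats the permutation $\sigma$ of the agents.

\begin{lemma}\label{lem:rr}
The outcome of a picking sequence is swap-stable. If agent $j$ has never had more than $k$ turns in excess of agent $i$, then $|X_j\cap S|\le|X_i\cap S|+k$ for every prefix $S$ of $\succ_i$.
\end{lemma}
\begin{proof}
Of any two goods, the one picked first is preferred by its owner. For the second claim, stop when the last good of $S$ is taken. Until then, $i$ has picked from $S$ on each of her turns.
\end{proof}

For Round-Robin, the lemma applies with $k=0$ if $i$ precedes $j$ and with $k=1$ otherwise.

\paragraph{Parallel computation.} We use the CREW PRAM with words of logarithmic length, and the standard parallel algorithms for sorting and prefix sums~\cite{JaJa}. \NC{} means polylogarithmic time on polynomially many processors, and \RNC{} also allows randomness. Our randomized algorithms may report failure, but never return a wrong answer.

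A \emph{comparator circuit} has wires carrying bits and a sequence of gates. Each gate acts on two wires, putting the minimum of their bits on the first and the maximum on the second. \CC{} is the class of problems that reduce in logarithmic space to finding the final bit on a designated wire~\cite{MS}. It is conjectured that $\CC\not\subseteq\NC$~\cite{MS,CFL}. We call a search problem \emph{\CC-hard} if, in logarithmic space, a circuit with its input can be turned into an instance, and the designated bit can be recovered from any solution of that instance.

\section{The guarantees of Round-Robin are \CC-hard}\label{sec:hard}

In this section we prove the following theorem.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$. Given strict rankings of $m$ goods, it is \CC-hard to find an allocation that is swap-stable, is SD-EF$k$ for $k=m^{1-\gamma}$, and leaves at most $k$ goods unallocated.
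\end{theorem}

When an agent who is ahead helps to consume the goods of an agent who is behind, their progress evens out. We first show that this one-way averaging can simulate comparators. We then build an instance in which every valid allocation has to carry it out.

\subsection{From comparators to one-way averaging}

An \emph{averaging program} has $w$ registers, initial values $y^0\in\{0,1\}^w$, and steps $(A_1,B_1),\dots,(A_\tau,B_\tau)$, each a pair of distinct registers. Step $(A,B)$ moves the amount $(y_A-y_B)^+/2$ from $A$ to $B$. Let $y^t\in[0,1]^w$ be the values after $t$ steps.

As a map on $\mathbb R^w$, a step is continuous and has two linear pieces, both doubly stochastic. Hence it increases neither $\ell_1$ nor $\ell_\infty$ distances. It also commutes with positive scaling and with adding a constant to all registers.

\begin{lemma}\label{lem:avg}
From a comparator circuit and its input, one can construct in logarithmic space an averaging program and a set $O$ of registers whose average final value is within $1/4$ of the designated bit.
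\end{lemma}
\begin{proof}
Let the circuit have $s\ge1$ gates and put $p=32s^2$. Represent each wire by $p$ registers, all initialized to its input bit. Consider a gate whose minimum wire has registers $a_1,\dots,a_p$ and whose maximum wire has registers $b_1,\dots,b_p$. Replace it by the steps $(a_i,b_j)$, for $(i,j)\in[p]^2$ in lexicographic order.

Suppose first that the two groups hold exact copies of two bits. Nothing moves, which is correct, unless the $a_i$ hold $1$ and the $b_j$ hold $0$. For that case define
\[
u(i,0)=1,\qquad u(0,j)=0,\qquad u(i,j)=\tfrac12\big(u(i,j-1)+u(i-1,j)\big)\qquad(i,j\ge1).
\]
We have $u(i-1,j)\le u(i,j)\le u(i,j-1)$. This is clear if $i=1$ or $j=1$, and otherwise follows by induction from $u(i-1,j)\le u(i-1,j-1)\le u(i,j-1)$. Therefore step $(a_i,b_j)$ finds the values $u(i,j-1)$ and $u(i-1,j)$, and leaves $u(i,j)$ in both registers.

By its recurrence, $u(i,j)$ is the probability that a fair coin shows $j$ heads before $i$ tails. Let $Z$ be the number of tails before the $p$-th head, which has mean $p$ and variance $2p$. The total left in the $a_i$ is
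\[
\sum_{i=1}^p\Pr[Z<i]=\E(p-Z)^+=\tfrac12\E|Z-p|\le\tfrac12\sqrt{2p}.
\]
The same total is missing from the $b_j$. So on exact inputs the gadget has $\ell_1$ error at most $\sqrt{2p}$. Steps do not increase $\ell_1$ distances, so the error after all gates is at most $s\sqrt{2p}=p/4$. Let $O$ be the registers of the designated wire.
\end{proof}

\subsection{From one-way averaging to allocations}

Fix an averaging program, and put
\[
J=\tau w(w-1),\qquad \rho=8(3\tau+1),\qquad C=\rho Jw(2\tau+3),\qquad n=wC+J.
\]
The instance depends on one more integer $K$, chosen below.

\textbf{Goods.} For each register $A$ there is a \emph{batch} $G_{0,A}$ of $CKy^0_A$ goods, and for each $t\in[\tau]$ a batch $G_{t,A}$ of $CK$ goods. There is also a \emph{reserve} of $n(2\tau+6)K$ goods.

\textbf{Workers.} For each register $A$ there are $C$ \emph{workers of type $A$}, all with the same ranking $\succ_A$. It starts with $G_{0,A}$. Then, for $t=1,\dots,\tau$, it lists $G_{t,A}$, followed by $G_{t,A_t}$ if $A=B_t$. Next comes the reserve, and then all other goods. Unspecified orders are by index. Let $S_{t,A}$ be the prefix that ends with the batches listed for step $t$, and let $S_{0,A}=G_{0,A}$.

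\textbf{Inspectors.} For each $t\in[\tau]$ and each ordered pair of distinct registers $A,B$ there is one \emph{inspector} $(t,A,B)$. She ranks $S_{t,A}$ first, and then the other goods according to $\succ_B$. There are $J$ inspectors.

\medskip
The number of goods is $m=\mu K$, where $\mu$ is polynomial in $w$ and $\tau$ and does not depend on $K$. Choose $K=(\rho\mu)^{\lceil1/\gamma\rceil}$ and put $\theta=K/\rho$. The instance can be written in logarithmic space, and
\[
k=m^{1-\gamma}\le\mu K^{1-\gamma}\le\theta\le K.
\]

Let $X$ be any allocation as in Theorem~\ref{thm:hard}. Let $c_{t,A}$ be the average of $|X_a\cap S_{t,A}|$ over the workers $a$ of type $A$. By SD-EF$k$, each of these numbers is within $k$ of $c_{t,A}$. Also $c_{t,A}\le|S_{t,A}|/C\le(2\tau+1)K$. The next lemma is the only place where swap-stability is used.

\begin{lemma}\label{lem:watch}
Let $t\in[\tau]$ and $A\ne B$. If a worker $b$ of type $B$ holds a good $g\in S_{t,A}$, then she holds at most $c_{t,A}+2k$ goods $h$ with $h\succeq_B g$.
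\end{lemma}
\begin{proof}
Let $z$ be inspector $(t,A,B)$, let $S=S_{t,A}$, and let $S'=S\cup\{h:h\succeq_Bg\}$. Then $S'$ is a prefix of $\succ_z$. The inspector holds no $h\in S'\setminus S$, since she would prefer $g$ to $h$ while $b$ prefers $h$ to $g$. Take a worker $a$ of type $A$ with $|X_a\cap S|\le c_{t,A}$. Applying SD-EF$k$ first for $z$ and then for $a$,
\[
|X_b\cap S'|\le|X_z\cap S'|+k=|X_z\cap S|+k\le|X_a\cap S|+2k.\qedhere
\]
\end{proof}

Next we show that almost all batch goods go to the workers for whom they are intended.

\begin{lemma}\label{lem:leak}
A worker of type $B$ holds no batch good outside $S_{\tau,B}$. At most $C\theta$ batch goods are unallocated or held by inspectors.
\end{lemma}
\begin{proof}
Suppose that a worker of type $B$ holds a batch good $g\notin S_{\tau,B}$. Then $g\in S_{\tau,A}$ for some $A\neq B$. By Lemma~\ref{lem:watch} she holds at most $(2\tau+3)K$ goods of the prefix ending at $g$, and this prefix contains the reserve. By SD-EF$k$, every agent holds at most $(2\tau+4)K$ reserve goods. So at least $2nK>k$ goods are unallocated, a contradiction.

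For each $A$, some worker of type $A$ holds at most $(2\tau+1)K$ goods of $S_{\tau,A}$, so every inspector holds at most $(2\tau+2)K$ of them. These $w$ prefixes cover all batches. The number in the second claim is thus at most $Jw(2\tau+2)K+k\le C\theta$.
\end{proof}

\begin{lemma}\label{lem:track}
For all $0\le t\le\tau$ and all registers $A$, we have $|c_{t,A}-K(y^t_A+t)|\le(3t+1)\theta\le K/8$.
\end{lemma}
\begin{proof}
The case $t=0$ follows from Lemma~\ref{lem:leak}. Assume the claim for $t-1$. Apply step $t$ to the vector $c_{t-1}$ and add $K$ to every coordinate. Since steps do not increase $\ell_\infty$ distances, it suffices to show that the result is within $3\theta$ of $c_t$ in every coordinate. For registers other than $A=A_t$ and $B=B_t$, this again follows from Lemma~\ref{lem:leak}.

Write $\alpha=c_{t-1,A}$ and $\beta=c_{t-1,B}$, and let $Cx$ be the number of goods of $G_{t,A}$ held by workers of type $B$. By Lemma~\ref{lem:leak},
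\[
c_{t,A}=\alpha+K-x-e_A,\qquad c_{t,B}=\beta+K+x-e_B,\qquad\text{with } e_A,e_B\in[0,\theta].
\]
It remains to show that $|x-(\alpha-\beta)^+/2|\le2\theta$. Note that $G_{t,A}$ is the last batch of both $S_{t,A}$ and $S_{t,B}$.

For the upper bound we may assume $x>0$. Take a worker of type $B$ who holds a good of $G_{t,A}$, and apply Lemma~\ref{lem:watch} to her worst such good. This gives $c_{t,B}-k\le c_{t,A}+2k$, and so $2x\le\alpha-\beta+4\theta$.

For the lower bound, suppose first that a worker of type $A$ holds a good of $G_{t,A}$. The same argument with the types exchanged gives $c_{t,A}-k\le c_{t,B}+2k$, and so $2x\ge\alpha-\beta-4\theta$. If there is no such worker, then $x\ge K-\theta$, while $\alpha-\beta\le K+K/4$ by the induction hypothesis. In both cases $x\ge(\alpha-\beta)/2-2\theta$, and of course $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply the construction to the program of Lemma~\ref{lem:avg}. By Lemma~\ref{lem:track}, the average of $c_{\tau,A}/K-\tau$ over $A\in O$ is within $3/8$ of the designated bit. It can be compared with $1/2$ in logarithmic space by counting goods in $X$.
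\end{proof}

Together with Lemma~\ref{lem:rr}, the theorem removes the fixed order from the hardness result of~\cite{GP}, although for general rankings rather than their restricted instances.

\begin{corollary}
Computing a Round-Robin allocation is \CC-hard even if the algorithm may choose the order of the agents separately in every round.
\end{corollary}

The proof does not use integrality. It applies to fractional allocations if ``holds'' means holding a positive fraction, and numbers of goods are read as sums of fractions. So it is also \CC-hard to find a complete, ordinally efficient and ordinally envy-free fractional allocation, such as the one produced by running the eating procedure of~\cite{BM} until no goods remain.

The bound on $k$ in Theorem~\ref{thm:hard} cannot be raised to $m/\log^cm$. If the agents take turns picking $k$ goods at a time, the process ends after $\lceil m/k\rceil$ such turns, each taking $O(\log m)$ time. By Lemma~\ref{lem:rr} the outcome is complete, swap-stable and SD-EF$k$. The corresponding statement about unallocated goods takes more work, and occupies the next two sections.

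\section{Estimating a greedy matching from a guess}\label{sec:estimate}

Consider a simple graph with linearly ordered edges. Its \emph{greedy matching} is obtained by scanning the edges in order and keeping each edge that meets no edge kept earlier. In this section we estimate the set of vertices that it covers. It will be essential that the error is small relative to the error of a given guess, and not only relative to the size of the graph.

\begin{lemma}\label{lem:estimate}
Let $G=(V,E)$ be a simple graph with ordered edges and greedy matching $M^*$. Let $\delta\in(0,1]$ and $N\ge\max(|V|,|E|,1/\delta,2)$. Given $G$, $\delta$, $N$ and any matching $M_0$ of $G$, one can deterministically compute a set of vertices that differs from the set covered by $M^*$ in at most $\delta\,|M_0\sd M^*|$ vertices. This takes $O(\delta^{-1}\log^2N)$ time on $O(|V|+|E|)$ processors.
\end{lemma}

\begin{proof}
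For $x\in\mathbb R^E$ write $x(v)=\sum_{e\ni v}x_e$, and define
\[
F(x)_e=x_e-1+\sum_{f<e,\ f\cap e\ne\emptyset}x_f .
\]
Let $x^*$ be the indicator vector of $M^*$. Then $F(x^*)\ge0$, with equality on the edges of $M^*$. Expanding the squares shows that $\langle F(x)-F(x^*),x-x^*\rangle=\frac12\sum_v(x(v)-x^*(v))^2$. Hence, for every $y\ge0$,
\begin{equation}\label{eq:mono}
\langle F(y),y-x^*\rangle\ \ge\ \tfrac12\sum_v\big(y(v)-x^*(v)\big)^2 .
\end{equation}

\emph{The iteration.} Let $\lambda=1/64$, and let $\zeta$ be a power of two between $\delta/(960N)$ and $\delta/(480N)$. Start with $x_e=1$ for $e\in M_0$ and $x_e=\exp(-\lceil\ln N\rceil)$ otherwise. One iteration replaces $x$ by $x'$, where
\[
a\approx F(x),\qquad y_e=x_e\exp(-\lambda a_e),\qquad b\approx F(y),\qquad x'_e=x_e\exp(-\lambda b_e).
\]
Here $\approx$ means that each entry is a multiple of $\zeta/2$ within $\zeta$ of the true value. We perform $I=\lceil5120\lceil\ln N\rceil/\delta\rceil$ iterations. The logarithms of $x_e$ and $y_e$ are stored exactly, in $O(\log N)$ bits. To obtain $a$ and $b$, we evaluate exponentials to inverse polynomial additive accuracy and take prefix sums along the sorted edge list of each vertex. An iteration therefore takes $O(\log N)$ time.

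\emph{The sums at the vertices stay bounded.} We claim that $x(v)\le4$ and $y(v)\le5$ always. Initially $x(v)\le2$. If $x(v)\le4$ for all $v$, then $-1.1\le a_e\le7.1$. So $0.8x_e\le y_e\le1.25x_e$, which gives $y(v)\le5$ and $-1.1\le b_e\le 9.1$. Fix $v$, and for $e\ni v$ let $p_e=\sum_{f\ni v,\,f\le e}x_f$. Then $b_e\ge0.8p_e-1.1$. Comparing a sum with the integral of a decreasing function, and using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we get
\[
x'(v)\le\sum_{e\ni v}x_e\exp\big(\lambda(1.1-0.8p_e)\big)\le\int_0^4\exp\big(\lambda(1.1-0.8p)\big)\,dp\le4-2\lambda+18\lambda^2\le4 .
\]

\emph{The potential.} Let $\Psi(x)=\sum_ex_e-\sum_{e\in M^*}(1+\ln x_e)$, which is nonnegative. Let $\varphi(z)=\exp(z)-1-z$, so that $z^2/3\le\varphi(z)\le z^2$ for $|z|\le1$. Substituting $x_e=y_e\exp(\lambda a_e)$ gives
\begin{align}
\Psi(x')-\Psi(x)+\lambda\langle b,y-x^*\rangle
&=\sum_ey_e\big[\varphi(\lambda(a_e-b_e))-\varphi(\lambda a_e)\big]\notag\\
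&\le\lambda^2\sum_ey_e\big[(a_e-b_e)^2-a_e^2/3\big].\label{eq:pot}
\end{align}
Put $s_v=\sum_{e\ni v}|x_e-y_e|$. Since $|x_e-y_e|\le2\lambda y_e|a_e|$, the Cauchy--Schwarz inequality gives $s_v^2\le20\lambda^2\sum_{e\ni v}y_ea_e^2$. For $e=uv$ we have $|a_e-b_e|\le s_u+s_v+2\zeta$. Therefore
\[
\sum_ey_e(a_e-b_e)^2\le15\sum_vs_v^2+60N\zeta^2\le600\lambda^2\sum_ey_ea_e^2+60N\zeta^2 .
\]
As $600\lambda^2<1/3$, the right side of~\eqref{eq:pot} is at most $60\lambda^2N\zeta^2\le\lambda N\zeta$. Replacing $b$ by $F(y)$ changes the inner product by at most $5N\zeta$. With~\eqref{eq:mono}, this yields
\[
\frac\lambda2\sum_v\big(y(v)-x^*(v)\big)^2\le\Psi(x)-\Psi(x')+6\lambda N\zeta .
\]

\emph{Rounding.} Let $d=|M_0\sd M^*|$. In the initial potential, an edge of $M_0\cap M^*$ contributes $0$, an edge of $M_0\sd M^*$ contributes at most $\lceil\ln N\rceil$, and all other edges together contribute at most $1$. Let $\bar y$ be the average of the $I$ vectors $y$. Summing the last inequality and using convexity,
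\[
\sum_v\big(\bar y(v)-x^*(v)\big)^2\le\frac{128(d+1)\lceil\ln N\rceil}{I}+12N\zeta\le\frac{\delta(d+1)}{20}.
\]
Compute each $\bar y(v)$ to within $1/6$, and output the vertices where the result is at least $1/2$. A misclassified vertex contributes at least $1/9$ to the sum, so there are fewer than $\delta(d+1)/2$ of them. If $d=0$ there are none, and if $d\ge1$ there are at most $\delta d$.
\end{proof}

\section{Exact Round-Robin after discarding a few goods}\label{sec:discard}

Fix a picking sequence and a number $T\le m$. In this section $\succ_t$ is the ranking of the agent who has turn $t$. We look for distinct goods $g_1,\dots,g_T$ such that
\begin{equation}\label{eq:goal}
g_t\succ_tg_u\qquad\text{whenever }t<u.
\end{equation}
If all other goods are discarded, the picking sequence takes exactly $g_1,\dots,g_T$, in this order.

For $V\subseteq\goods$, let $\best_t^d(V)$ be the set of the $d$ best goods outside $V$ according to $\succ_t$, or all of them if there are fewer than $d$. Let $P_t^d(V)=V\cup\best_t^d(V)$.

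\begin{lemma}\label{lem:lip}
For all $V,W\subseteq\goods$ we have $|P_t^d(V)\sd P_t^d(W)|\le|V\sd W|$. If $g\in\best^d_t(W)$, then $P_t^d(W)=P_t^{d-1}(W\cup\{g\})$.
\end{lemma}
\begin{proof}
The map $P_t^d$ is an iterate of $P_t^1$. By the triangle inequality, it suffices to prove the first claim for $d=1$ and $V=W\cup\{h\}$ with $h\notin W$. The best good outside $W$ is either $h$ or the best good outside $V$. So $P_t^1(W)\subseteq P_t^1(V)$, and their sizes differ by at most one. The second claim follows from the definition.
\end{proof}

The algorithm maintains a \emph{chain} $\emptyset=W_1\subseteq\dots\subseteq W_{T+1}$, where $W_t$ is the set of goods that are closed to turn $t$. Each turn has a \emph{demand} $d_t\ge1$. The \emph{deficit} of the chain is
\[
D=\sum_{t=1}^TD_t,\qquad D_t=|P_t^{d_t}(W_t)\setminus W_{t+1}| .
\]
It counts goods that a turn demands but that are still open to the next turn. Suppose that $D=0$ and $W_{T+1}\ne\goods$, and let $g_t$ be the best good outside $W_t$ according to $\succ_t$. Then $g_t\in W_{t+1}$, while every later $g_u$ lies outside $W_{t+1}$. So~\eqref{eq:goal} holds.

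We drive the deficit to zero in $R=2L+4$ stages, where $L=\lceil\log_2m\rceil$. Demands decrease from stage to stage, according to a plan drawn at the start.

\begin{definition}
A \emph{demand plan} with caps $R+1\ge q_1\ge\dots\ge q_R$ and rate $\eta\in(0,1]$ gives each turn $t$ a random sequence $d_t^0\ge d_t^1\ge\dots\ge d_t^R=1$ with $d_t^{r-1}\le q_r$. The sequences of different turns are independent. Turn $t$ is \emph{released} in stage $r$ if $d_t^{r-1}=q_r$ and $d_t^r=q_r-1$. This must have probability $\eta$ for all $t$ and $r$.
\end{definition}

Put $q=q_1$ and $\delta=\eta/(20qL)$. In both plans that we use, $1/\eta$ is at most polynomial in $m$, so Lemma~\ref{lem:estimate} can always be called with one fixed $N=\operatorname{poly}(m)$.

We now describe stage $r$. Given the current chain $W$, define
\[
Q_t(V)=P_t^{d_t^r}(V)\cup W_{t+1}.
\]
By Lemma~\ref{lem:lip}, $Q_t$ does not increase the size of symmetric differences. We would like to apply $Q_1,\dots,Q_T$ to the empty set, and we do so approximately, by repeated halving. We keep a partition of the turns into intervals $[a,b)$, each with a starting set $V_a\supseteq W_a$. At first there is one interval, and $V_1=\emptyset$.

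To split $[a,b)$ at its midpoint $c$, we form a bipartite graph $G_{a,c}$. One side is $\goods$. The other has a vertex $(t,j)$ for each $t\in[a,c)$ and $j\in[d_t^r]$, adjacent to all goods outside $V_a\cup W_t$. Edges are ordered by $t$, then by $j$, and then from best to worst under $\succ_t$. The guess $M_0$ joins $(t,j)$ to the $j$-th best good outside $W_t$, provided that this good exists and lies in $W_{t+1}\setminus V_a$. This is a matching, because the sets $W_{t+1}\setminus W_t$ are disjoint. The new starting set $V_c$ is obtained from Lemma~\ref{lem:estimate}. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{A picking sequence with discarded goods}\label{alg}
\begin{algorithmic}[1]
\Require Rankings $\succ_1,\dots,\succ_T$ of $\goods$, and a demand plan
\Ensure Goods $g_1,\dots,g_T$ satisfying~\eqref{eq:goal}, or failure
\State Draw the demands, and set $W_t\gets\emptyset$ for all $t$
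\For{$r=1,\dots,R$}
  \State Start with the single interval $[1,T+1)$ and $V_1=\emptyset$
  \For{$\ell=1,\dots,L$}
    \ForAll{intervals $[a,b)$ with $b-a\ge2$ in parallel}
      \State $c\gets\lfloor(a+b)/2\rfloor$
      \State $Y\gets$ the goods returned by Lemma~\ref{lem:estimate} for $G_{a,c}$, $M_0$ and $\delta$
      \State Split the interval at $c$, and set $V_c\gets V_a\cup W_c\cup Y$
    \EndFor
  \EndFor
  \State $V_{T+1}\gets Q_T(V_T)$
  \State Replace $W$ by the chain $W'_t=\bigcup_{u<t}\big(Q_u(V_u)\cup V_{u+1}\big)$
\EndFor
\State \textbf{if} the deficit is positive or $W_{T+1}=\goods$ \textbf{then} report failure
\State \textbf{else return}, for each $t$, the best good $g_t$ outside $W_t$ under $\succ_t$
\end{algorithmic}
\end{algorithm}

For the analysis, fix a stage $r$, and let $D=\sum_tD_t$ be the deficit of its initial chain $W$ under the old demands $d^{r-1}$. After $\ell$ rounds of splitting, define sets $Z_1,\dots,Z_{T+1}$ by $Z_a=V_a$ at the first turn of each interval and $Z_{t+1}=Q_t(Z_t)$ everywhere else. Thus each interval is run exactly from its starting set, and $Z_t\supseteq W_t$. The algorithm does not compute these sets for $\ell<L$. For $\ell=L$ all intervals are single turns, and $Z_t=V_t$. The \emph{mismatch} is
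\[
\Gamma_\ell=\sum_{t=1}^T|Q_t(Z_t)\sd Z_{t+1}|,
\]
so $\Gamma_0=0$. Turn $t$ is \emph{hit} if $Z_t$ contains a good of $\best_t^{q_r}(W_t)$. Let $H_\ell$ be the number of turns that are hit. We first bound the growth of the mismatch in terms of the hits.

\begin{lemma}\label{lem:split}
For $0\le\ell<L$, we have $\Gamma_{\ell+1}\le\Gamma_\ell+2\delta\min(2qH_\ell+D,\ 2qT)$.
\end{lemma}
\begin{proof}
Consider the split of $[a,b)$ at $c$, and let $M^*$ be the greedy matching of $G_{a,c}$. By induction on $t\in[a,c]$, the set $Z_t$ consists of $V_a\cup W_t$ and the goods that $M^*$ matches to turns before $t$. Indeed, if this holds for $t<c$, then the vertices of turn $t$ are matched in order to the goods of $\best_t^{d_t^r}(Z_t)$. Hence $|V_c\sd Z_c|\le\delta|M_0\sd M^*|$ by Lemma~\ref{lem:estimate}. The split creates a mismatch of $|V_c\sd Z_c|$ at $c$. By Lemma~\ref{lem:lip}, it increases the mismatch at $b$ by at most the same amount.

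Each turn is incident to at most $2q$ edges of $M_0\sd M^*$. If turn $t$ is not hit, then $M^*$ joins $(t,j)$ to the $j$-th best good outside $W_t$ whenever that good exists, and the good is not in $V_a$. So $M_0$ contains the same edge unless the good is outside $W_{t+1}$. Such a turn is therefore incident to at most $D_t$ edges of $M_0\sd M^*$. Summing over all intervals proves the lemma.
\end{proof}

The next lemma explains the demand plan. A good in $Z_t\setminus W_t$ has been taken ahead of schedule. A turn that loses a good in this way takes another one, and so passes the disturbance on, unless it has just been released. Since releases cannot be foreseen from earlier turns, a disturbance survives only about $1/\eta$ hits.

\begin{lemma}\label{lem:absorb}
For every $\ell$, we have $\eta\,\E H_\ell\le\E D+\E\Gamma_\ell$, and always $|Z_{T+1}\setminus W_{T+1}|\le D+\Gamma_\ell$.
\end{lemma}
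\begin{proof}
Let $e_t=|Z_t\setminus W_t|$, so that $e_1=0$. Write $d=d_t^{r-1}$ and $d'=d_t^r$. Then
\[
e_{t+1}\le|P_t^{d'}(Z_t)\setminus P_t^{d}(W_t)|+D_t+|Q_t(Z_t)\sd Z_{t+1}| .
\]
Since $d'\le d$, the first term is at most $e_t$ by Lemma~\ref{lem:lip}. Suppose that turn $t$ is both hit and released. Then $d=q_r$, $d'=d-1$, and there is a good $g\in Z_t\cap\best_t^d(W_t)$. Now $P_t^d(W_t)=P_t^{d'}(W_t\cup\{g\})$, so the first term is at most $e_t-1$. Summing over $t$ gives
\begin{equation}\label{eq:absorb}
e_{T+1}+|\{t:t\text{ is hit and released}\}|\le D+\Gamma_\ell .
\end{equation}
This proves the second claim.

For the first claim, observe that at every point of the algorithm the sets $W_t$, $V_t$ and $Z_t$ are determined by the demand sequences of turns $1,\dots,t-1$. This follows by induction over the execution. The set $V_c$ is a deterministic function of $V_a$, of $W_a,\dots,W_c$, and of the demands of the turns in $[a,c)$. The sets $Z_t$ and $W'_t$ use only maps $Q_u$ with $u<t$ and sets $V_u$ with $u\le t$. Whether $t$ is hit depends only on $Z_t$, $W_t$ and the fixed cap $q_r$, so it is independent of whether $t$ is released. The second term of~\eqref{eq:absorb} therefore has expectation $\eta\,\E H_\ell$.
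\end{proof}

It remains to relate the final mismatch of a stage to the new chain.

\begin{lemma}\label{lem:close}
The deficit of $W'$ under the demands $d^r$ is at most $\Gamma_L$, and $|W'_{T+1}|\le|W_{T+1}|+D+2\Gamma_L$.
\end{lemma}
\begin{proof}
Call $(u,g)$ a \emph{loss} if $g\in Q_u(V_u)\setminus V_{u+1}$. There are at most $\Gamma_L$ losses. Suppose that $g\in W'_t\setminus V_t$. Since $V_u\subseteq Q_u(V_u)$ for all $u\le T$, there is some $u<t$ with $g\in Q_u(V_u)$. For the largest such $u$, the pair $(u,g)$ is a loss. We charge $(t,g)$ to it.

In particular $|W'_{T+1}\setminus V_{T+1}|\le\Gamma_L$. Together with Lemma~\ref{lem:absorb}, this gives the second claim.

For the first claim, let $U=\best_t^{d_t^r}(V_t)$ and $U'=\best_t^{d_t^r}(W'_t)$. As $V_t\subseteq W'_t$, we have $|U'|\le|U|$ and $U\setminus W'_t\subseteq U'\cap W'_{t+1}$. So the new deficit at $t$, which is $|U'\setminus W'_{t+1}|$, is at most $|U\cap W'_t|$. For each $g\in U\cap W'_t$, the pair $(t,g)$ is charged to a loss $(u,g)$ with $u<t$. Moreover $g\in Q_t(V_t)$, so any later pair $(t',g)$ is charged to a loss $(u',g)$ with $u'\ge t$. The pairs being counted are thus charged to distinct losses.
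\end{proof}

\begin{lemma}\label{lem:final}
With probability at least $3/4$, the final chain has deficit zero. It always satisfies $|W_{T+1}|\le\sum_td_t^0+R\eta T$. Algorithm~\ref{alg} runs in $O(q\eta^{-1}\log^5m)$ time on $O(qm^2)$ processors.
\end{lemma}
\begin{proof}
Within a stage, Lemmas~\ref{lem:split} and~\ref{lem:absorb} give
\[
\E D+\E\Gamma_{\ell+1}\le\Big(1+\frac{6q\delta}{\eta}\Big)(\E D+\E\Gamma_\ell)=\Big(1+\frac{0.3}{L}\Big)(\E D+\E\Gamma_\ell).
\]
Since $\exp(0.3)<3/2$, we get $\E\Gamma_L\le\frac12\E D$. By Lemma~\ref{lem:close}, each stage at least halves the expected deficit. The initial deficit is at most $\sum_td_t^0\le(R+1)m$. As $R+1\le2^{R/2}$ for $R\ge6$, the final expected deficit is at most $2^{-R/2}m\le1/4$. The deficit is an integer, so the first claim follows.

Lemma~\ref{lem:split} also gives $\Gamma_L\le4\delta qTL=\eta T/5$ in every stage. So every stage after the first starts with deficit at most $\eta T/5$. Summing the size bound of Lemma~\ref{lem:close} over the stages gives the second claim.

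There are $RL=O(\log^2m)$ rounds of splitting. Each takes $O(\delta^{-1}\log^2m)$ time, on graphs of total size $O(qTm)$. The chain $W'$ is computed by a prefix computation for each good.
\end{proof}

Two choices of the demand plan now give the main algorithmic result.

\begin{theorem}\label{thm:discard}
Suppose we are given strict rankings of $m$ goods and a picking sequence.
\begin{enumerate}
\item[(a)] For any $\varepsilon\in(0,1)$, a randomized algorithm finds a set of at least $(1-\varepsilon)m$ goods together with the outcome of the picking sequence on that set. It takes $O(\varepsilon^{-1}\log^6m)$ time on $O(m^2)$ processors, and reports failure with probability at most $1/2$.
\item[(b)] A deterministic algorithm does the same for a set of $\Omega(m/\log m)$ goods, in $O(\log^6m)$ time on $O(m^2\log m)$ processors.
\end{enumerate}
For Round-Robin with any order, the resulting partial allocation is SD-EF1 and swap-stable.
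\end{theorem}
\begin{proof}
(a) If $\varepsilon m<2$, simulate the turns one by one. Otherwise let $T=\lceil(1-\varepsilon)m\rceil$ and $\eta=1/\lceil10R/\varepsilon\rceil$. Each turn draws an independent uniform label $\xi_t\in[1/\eta]$. Set $d_t^r=2$ if $r<\xi_t\le R$, and $d_t^r=1$ otherwise. With all caps equal to $2$, turn $t$ is released in stage $r$ exactly when $\xi_t=r$, so this is a demand plan of rate $\eta$.

The expected number of turns with $d_t^0=2$ is $R\eta T\le\varepsilon m/10$. By Markov's inequality, their number is at most $4\varepsilon m/10$ with probability at least $3/4$. In that case Lemma~\ref{lem:final} gives $|W_{T+1}|\le T+\varepsilon m/2<m$. So Algorithm~\ref{alg} succeeds with probability at least $1/2$.

(b) If $m<2R+2$, simulate the turns one by one. Otherwise let $T=\lfloor m/(2R+2)\rfloor$, $d_t^r=R+1-r$ and $q_r=R+2-r$. Every turn is released in every stage, so $\eta=1$. Nothing is random, so by Lemma~\ref{lem:final} the final deficit is zero, and $|W_{T+1}|\le(2R+1)T<m$.

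In both cases the resource bounds come from Lemma~\ref{lem:final}. The last statement is Lemma~\ref{lem:rr}, applied to the goods that are kept.
\end{proof}

By Theorem~\ref{thm:hard}, the factor $\varepsilon^{-1}$ in part (a) cannot be replaced by a power of $\log(1/\varepsilon)$, even with polynomially many processors, unless $\CC\subseteq\RNC$.

\section{Complete allocations with little ordinal envy}\label{sec:complete}

In this section we allocate the discarded goods as well. Each further use of Theorem~\ref{thm:discard} adds at most one good of envy, and two uses with opposite orders add at most one between them. If $m\le n$, giving the goods to distinct agents is already SD-EF1, so we assume $m>n$.

\begin{theorem}\label{thm:complete}
Given strict rankings of $m>n$ goods, a complete SD-EF$k$ allocation can be computed on $O(m^2\log m)$ processors within each of the following bounds:
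\begin{enumerate}
\item[(a)] randomized time $O\big(k\,(m/n)^{1/(2k-2)}\log^6m\big)$, for any integer $2\le k\le m$;
\item[(b)] randomized time $O(\log^8m)$, for some $k=O(\log m/\log\log m)$;
\item[(c)] deterministic time $O(\log^8m)$, for some $k=O(\log^2m)$.
\end{enumerate}
The randomized algorithms report failure with probability at most $1/m$.
\end{theorem}
\begin{proof}
For (a), let $\varepsilon=1/\lceil(m/n)^{1/(2k-2)}\rceil$ and fix an order $\sigma$. Make $2k-2$ passes. Each pass applies Theorem~\ref{thm:discard}(a) to the goods that are still unallocated, using Round-Robin with $\sigma$ in odd passes and with the reverse of $\sigma$ in even passes. Running $O(\log m)$ independent copies of each pass in parallel gives the failure bound. At most $\varepsilon^{2k-2}m\le n$ goods remain, and we give them to distinct agents.

Fix agents $i,j$ and a prefix $S$ of $\succ_i$. By Lemma~\ref{lem:rr}, in a pass where $i$ precedes $j$, agent $j$ receives no more goods of $S$ than $i$ does. In each of the other $k-1$ passes she receives at most one more. The last step adds at most one. So the allocation is SD-EF$k$.

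For (b), take $k=1+\lceil\log_2m/\log_2\log_2m\rceil$ in (a), assuming as we may that $m$ exceeds a constant. For (c), use Theorem~\ref{thm:discard}(b) in each pass. A pass allocates an $\Omega(1/\log m)$ fraction of the remaining goods, so after $O(\log^2m)$ passes at most $n$ goods remain. Each pass, and the last step, adds at most one good of envy.
\end{proof}

\section{Conclusion}

The hardness of Round-Robin lies in the combination of its guarantees. Completeness, ordinal fairness and swap-stability are jointly \CC-hard, even when the first two are relaxed by $m^{1-\gamma}$ goods. Discarding a $1/\operatorname{polylog}(m)$ fraction of the goods puts Round-Robin itself in \RNC. Giving up swap-stability instead allows a complete allocation with sublogarithmic ordinal envy.

Three questions remain. Can a complete SD-EF1 allocation, or an SD-EF$k$ allocation for some constant $k$, be found in \RNC? Can Theorem~\ref{thm:discard}(a) be derandomized? Finally, that theorem bounds only the number of discarded goods, which may include the favorites of some agent. Can the loss be spread evenly over the agents' rankings?

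\end{document}
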